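# EMPIRICAL LIKELIHOOD FOR SET INCLUSION AND CONVEX HULL RECORDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical likelihood of the restriction that a weighted Minkowski average of random convex sets lies inside, or contains, their Aumann expectation. If the sets have finite second moments and no probability mixture of support function values has zero variance, both log-likelihood ratios converge in distribution. This gives a test of the mean that needs no sieve. The variance condition fails in best linear prediction with interval outcomes of a common width. Our main result treats this case, for a fixed number $q$ of regressors whose density is within constant factors of a log-concave one, under moment and non-degeneracy conditions on the interval midpoints. The log-likelihood ratio for lying inside the true mean then has the same order in probability as the expected number of regressor vectors that fall outside the convex hull of their predecessors. This order is $(\log n)^q$ for uniform regressors on a polytope, $(\log n)^{(q+1)/2}$ for Gaussian regressors, and $n^{(q-1)/(q+1)}$ for uniform regressors on a ball with $q\ge2$. When the design matrix is profiled out, the upper bound persists. So does the lower bound if the log-density is finite everywhere and polynomially bounded.

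## 1. Introduction

The empirical likelihood of Owen (1988) measures how far a sample must be reweighted to reproduce a hypothesized mean. For random convex sets, which Beresteanu and Molinari (2008) brought to the analysis of partial identification, the mean is the Aumann expectation. Reproducing it requires one moment equation for each direction of the support function, and these equations typically have no solution in the weights. Adusumilli and Otsu (2017) proposed two remedies. Their marked empirical likelihood treats one direction at a time. Their sieve empirical likelihood treats $k$ directions, under a growth condition involving the smallest eigenvalue of a $k\times k$ covariance matrix.

This paper asks what happens if all directions are kept and equality of sets is relaxed to inclusion. How much likelihood does it cost to fit the sample average inside the true mean?

In regular problems the cost is bounded in probability. We derive its limit, assuming finite second moments and positive variance for every mixture of directions. The two inclusions together then give a consistent test with no tuning parameter.

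Our main result concerns the best linear predictor with interval outcomes. Suppose the intervals have a common width, as when the outcome is rounded, and the regressor density is comparable to a log-concave one. Under mild conditions on the midpoints, every single direction is non-degenerate, and yet the cost diverges. We show that its exact order is the expected number of *convex hull records* among the regressors. No smoothness of the density or of its support is required, and no logarithmic factor separates the upper and lower bounds. With an unknown design matrix the upper bound continues to hold. The lower bound holds for Gaussian and similar designs, but fails for a scalar uniform regressor.

For finitely many inequalities, the limit theory of empirical likelihood was developed by El Barmi (1996) and Canay (2010). Namkoong (2026) covers directionally differentiable functions of a finite dimensional mean. Our regular case extends the inequality limit to a continuum by standard arguments. With equal widths, inclusion reduces to the lift zonoid order of Koshevoy and Mosler (1998). The nearest precedents we know for divergence are the logarithmic rates in one-dimensional shape-restricted problems (Groeneboom and Pyke, 1983; Bellec, 2018). We are not aware of an earlier determination of the order of the likelihood ratio under this multivariate ordering.

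The proofs use Macbeath regions, whose application to random polytopes is due to Bárány and Larman (1988). Pafis (2026a, b) develops cap coverings and related vertex estimates for log-concave measures, and Hayakawa, Lyons and Oberhauser (2023) relate halfspace depth to convex hull probabilities. Our Lemma 2 belongs to this circle of ideas and is proved only to have the form we need. The main tool for the lower bound is a Bessel inequality for hinge functions that holds across all scales at once (Lemma 3). It adapts the vanishing-moment and Plancherel argument of ridgelet analysis (Candès, 1999). Related bounds on unions and overlaps of caps of convex bodies appear in Yang and Shi (2026).

Section 2 defines the statistics and treats the regular and equal-width cases. Section 3 allows for an unknown design matrix. The Appendix gives the proofs.

## 2. Prototype

Let $X_1,\dots,X_n$ be i.i.d. copies of a random non-empty compact convex set $X\subset\mathbb R^d$. Assume $E\|X\|_H^2<\infty$, where $\|X\|_H=\sup_{a\in X}\|a\|$. Write $s(A,p)=\sup_{a\in A}\langle a,p\rangle$ for the support function. The Aumann expectation $\mathbb E[X]$ is the compact convex set with support function $E[s(X,\cdot)]$.

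For a probability vector $w$, let $\bar X_w=\oplus_{i}w_iX_i$. We denote by $P_w$ the distribution with mass $w_i$ on observation $i$, and by $P_n$ the empirical distribution. We abbreviate "with probability approaching one" by w.p.a.1. We write $A_n\asymp_p b_n$ if both $A_n/b_n$ and $b_n/A_n$ are $O_p(1)$.

### 2.1. Inference via inclusion empirical likelihood

Consider $H_0:\mathbb E[X]=\Theta_0$ for a compact convex set $\Theta_0$. Suppose $s(X,\cdot)-s(\Theta_0,\cdot)$ lies in each finite dimensional space with probability zero. Then its $n$ copies are linearly independent almost surely, and $\bar X_w=\Theta_0$ has no solution. We therefore define

$$\Lambda_n^{\subset}(\Theta)=\inf\Big\{-2\sum_{i=1}^n\log(nw_i):\ \bar X_w\subseteq\Theta\Big\},$$

with $\inf\emptyset=\infty$. Define $\Lambda_n^{\supset}(\Theta)$ by reversing the inclusion, and let $T_n(\Theta)$ be the larger of the two.

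Let $\mathcal P$ be the set of probability measures on the sphere $\mathbb S^{d-1}$. For a function $f$ on the sphere and $\mu\in\mathcal P$, put $f(\mu)=\int f\,d\mu$. Let $Z$ be the centered continuous Gaussian process with the covariance of $s(X,\cdot)$, and let $\sigma^2(\mu)=\operatorname{Var}(s(X,\mu))$.

**Theorem 1.** *Suppose $\sigma^2(\mu)>0$ for every $\mu\in\mathcal P$.*

**(i):** *Under $H_0$,*
$$\big(\Lambda_n^{\subset}(\Theta_0),\Lambda_n^{\supset}(\Theta_0)\big)\xrightarrow{d}\Big(\sup_{\mu\in\mathcal P}\frac{Z(\mu)_+^2}{\sigma^2(\mu)},\ \sup_{\mu\in\mathcal P}\frac{Z(\mu)_-^2}{\sigma^2(\mu)}\Big).$$

**(ii):** *If $\mathbb E[X]\ne\Theta_0$, then $T_n(\Theta_0)\to\infty$ in probability.*

**(iii):** *If compact convex sets $\Theta_n$ satisfy $\sqrt n\{s(\mathbb E[X],\cdot)-s(\Theta_n,\cdot)\}\to\eta$ uniformly, then (i) holds at $\Theta_n$ with $Z+\eta$ in place of $Z$.*

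Restricting $\mu$ to point masses recovers the marked statistic of Adusumilli and Otsu (2017), which is thus a lower bound for $T_n$.

Critical values for $T_n$ can be taken from the bootstrap law of $\sup_\mu n\{\bar s^*(\mu)-\bar s(\mu)\}^2/\hat\sigma^2(\mu)$. Here $\bar s$ and $\hat\sigma^2$ are the sample mean and variance of the support functions, and $\bar s^*$ is the resampled mean. Validity follows from Giné and Zinn (1990) and the uniform consistency of $\hat\sigma^2$, since the norm of a non-zero centered Gaussian element of a separable Banach space has a continuous distribution.

### 2.2. Example: Best linear predictor

We observe i.i.d. copies of an interval $[y-r,y+r]$ and a regressor $x\in\mathbb R^q$ with law $P$. Put $z=(1,x^\top)^\top$ and $\Sigma=E[zz^\top]$. The identified set of best linear predictors is $\Sigma^{-1}\mathbb E[W]$, where $W=[y-r,y+r]\,z$ is a segment with

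$$s(W,p)=y\langle z,p\rangle+r|\langle z,p\rangle|.$$

In this subsection $\Sigma$ is known, so the hypothesis concerns $\mathbb E[W]$.

Suppose first that $E\|W\|_H^2<\infty$, that $x$ has a density, and that $\operatorname{Var}((y,r)\mid x)$ is non-singular with positive probability. The coefficient of $r$ in $s(W,\mu)$ is $\int|\langle z,p\rangle|d\mu(p)$, which is positive almost surely. Hence Theorem 1 applies.

If instead $r$ is constant, the variance vanishes at the equal mixture of $\pm p_0$, where $p_0=(1,0,\dots,0)^\top$. We study this case under the following conditions.

**Assumption E.** *The half-width $r$ is a positive constant, $E\|yz\|^2<\infty$, and $\operatorname{Var}(y\mid x)>0$ almost surely. The law $P$ has a density $\rho$ with $C_0^{-1}e^{-V}\le\rho\le C_0e^{-V}$, for a constant $C_0$ and a lower semicontinuous convex function $V:\mathbb R^q\to(-\infty,\infty]$.*

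This covers all log-concave densities, and all densities supported on a convex body and bounded away from zero and infinity there. Inclusion now has a simple form.

**Lemma 1.** *Let $r>0$ be constant and let $z$ and $yz$ be integrable. Then $\bar W_w\subseteq\mathbb E[W]$ if and only if*
$$P_wz=E[z],\qquad P_w(yz)=E[yz],\qquad P_w\ell_+\le P\ell_+\ \text{ for every affine }\ell:\mathbb R^q\to\mathbb R.$$
*The opposite inclusion is equivalent to the same conditions with the inequalities reversed.*

Call $x_j$ a convex hull record if $x_j\notin\operatorname{co}\{x_1,\dots,x_{j-1}\}$. Let $J_n$ be the expected number of records among $x_1,\dots,x_n$.

**Theorem 2.** *Suppose Assumption E holds.*

**(i):** *$\Lambda_n^{\supset}(\mathbb E[W])=\infty$ almost surely.*

**(ii):** *$\Lambda_n^{\subset}(\mathbb E[W])\asymp_p J_n$.*

By exchangeability, $J_n=\sum_{j\le n}E[f_j]/j$, where $f_j$ is the number of vertices of $\operatorname{co}\{x_1,\dots,x_j\}$. The classical orders of $E[f_n]$ (Raynaud, 1970; Bárány and Larman, 1988) give the following table. By Lemma 2 (v) below, the last column is unchanged if the density is multiplied by a function bounded away from zero and infinity.

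| Law of the regressors | Order of $E[f_n]$ | Order of $\Lambda_n^\subset(\mathbb E[W])$ |
|---|---|---|
| Any law in Assumption E, $q=1$ | $1$ | $\log n$ |
| Gaussian | $(\log n)^{(q-1)/2}$ | $(\log n)^{(q+1)/2}$ |
| Uniform on a polytope | $(\log n)^{q-1}$ | $(\log n)^{q}$ |
| Uniform on a smooth, positively curved convex body, $q\ge2$ | $n^{(q-1)/(q+1)}$ | $n^{(q-1)/(q+1)}$ |

In particular, any fixed critical value rejects the true set w.p.a.1. The marked statistic does not reveal this, since $s(W,p)$ has positive variance in every direction.

## 3. Generalization: Nuisance parameters

When $\Sigma$ is unknown, we reweight it together with the sets. Put $\Sigma_w=P_w(zz^\top)$. The profile statistic at the true identified set is

$$\tilde\Lambda_n=\inf\Big\{-2\sum_{i=1}^n\log(nw_i):\ \Sigma_w^{-1}\bar W_w\subseteq\Sigma^{-1}\mathbb E[W]\Big\}.$$

**Theorem 3.** *Suppose Assumption E holds.*

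**(i):** *$\tilde\Lambda_n=O_p(J_n)$.*

**(ii):** *If $V(x)\le C(1+\|x\|)^k$ on all of $\mathbb R^q$ for some $C$ and $k$, then $\tilde\Lambda_n\asymp_pJ_n$.*

**(iii):** *If $q=1$ and $\rho$ is supported on a bounded interval, on which it is bounded away from zero and infinity, then $\tilde\Lambda_n=O_p(1)$.*

Part (ii) covers Gaussian, Laplace and logistic regressors. Part (iii) shows that its condition cannot simply be dropped. Inflating $\Sigma_w$ by an amount of order $n^{-1/2}$ has bounded cost and shrinks the estimated set. At the hard boundary in (iii), this is enough to absorb the sampling error at every scale.

**Remark 1.** Theorems 2 and 3 concern orders in probability, with $q$ and the data distribution fixed. We do not obtain a leading constant or a limiting distribution in the equal-width case.

## Appendix A. Mathematical Appendix

### A.1. Proof of Theorem 1

*Proof of (i) and (iii).* Part (i) is the case $\eta=0$. Let $m_i=s(X_i,\cdot)-s(\Theta_n,\cdot)$, with average $\bar m$. For $c<\infty$, the set $\mathcal W_c=\{w:-2\sum\log(nw_i)\le c\}$ is compact and convex. Moreover $\Lambda_n^\subset\le c$ if and only if $\min_{w\in\mathcal W_c}\max_{\mu\in\mathcal P}\sum w_im_i(\mu)\le0$. The minimax theorem allows us to exchange the two operations. Scalar empirical likelihood duality then gives

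$$\Lambda_n^\subset=\sup_{\mu\in\mathcal P}\ \sup_{t\ge0}\ 2\sum_{i=1}^n\log\{1+tm_i(\mu)/\sqrt n\}.\tag{1}$$

The support function is Lipschitz with the square integrable constant $\|X\|_H$. Hence $\sqrt n\,\bar m$ converges weakly to $Z+\eta$ in $C(\mathbb S^{d-1})$, and $n^{-1}\sum m_i(p)m_i(p')$ converges uniformly to the covariance kernel. Also $\max_i\|m_i\|_\infty=o_p(\sqrt n)$. Thus the objective in (1) equals
$$2t\sqrt n\,\bar m(\mu)-t^2\sigma^2(\mu)+o_p(1),$$
uniformly in $\mu$ and in bounded $t$.

As $\sigma^2$ is continuous on the weakly compact set $\mathcal P$, it is bounded away from zero. Concavity in $t$ now yields $\Lambda_n^\subset=\sup_\mu\{\sqrt n\,\bar m(\mu)\}_+^2/\sigma^2(\mu)+o_p(1)$. The same argument applies to $\Lambda_n^\supset$ with $-m_i$, and the continuous mapping theorem concludes the proof.

*Proof of (ii).* Take $\Theta_n=\Theta_0$ and $p$ with $E[m_i(p)]\neq0$, say positive. At $\mu=\delta_p$ and $t=1$, the objective in (1) is $2\sqrt n\,\bar m(p)+O_p(1)$, which diverges. ∎

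### A.2. Proof of Lemma 1

Inclusion means that $F(p)=E[s(W,p)]-P_ws(W,p)$ is non-negative on $\mathbb R^{q+1}$. Since $F(p_0)+F(-p_0)=0$, both $\pm p_0$ then minimize $F$. By dominated convergence, $F$ is differentiable at these points, with gradients $(E-P_w)[(y\pm r)z]$. Both gradients vanish, which gives the two moment equations. Given those equations, $F(p)=2r(P-P_w)\langle z,p\rangle_+$. This proves both implications. For the opposite inclusion use $-F$. ∎

### A.3. Auxiliary results

From now on Assumption E holds. Positive constants $c,C$ may depend on the data distribution and may change from line to line. The statistics and $J_n$ are invariant under affine changes of $x$, so we take $E[x]=0$ and $\Sigma=I$.

Let $\mathcal D$ be the interior of $\{V<\infty\}$; it contains $0$. Integrability of $e^{-V}$ gives $V(x)\ge c\|x\|-C$. Halfspaces are closed, and $|\cdot|$ denotes volume. The halfspace depth
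$$v(x)=\inf\{P(H):H\text{ is a halfspace containing }x\}$$
is continuous and quasi-concave. It vanishes at infinity and is positive exactly on $\mathcal D$.

For $x\in\mathcal D$ define
$$A_x=\{\zeta:V(x+\zeta)\le V(x)+1\},\qquad M_x=A_x\cap(-A_x),\qquad u(x)=e^{-V(x)}|M_x|.$$
Both sets are convex bodies with $0$ in the interior, and they depend continuously on $x$. We drop the subscript when possible and write $\|\cdot\|_A$, $\|\cdot\|_M$ for their gauges. Convexity of $V$ along the line through $x$ and $x+\zeta$ gives

$$V(x+\zeta)-V(x)\ge-\|\zeta\|_M\ \text{ for all }\zeta,\qquad V(x+\zeta)-V(x)\ge\|\zeta\|_A\ \text{ if }\|\zeta\|_A>1.\tag{2}$$

Let $b$ be the centroid of the polar body $A^\circ$. Minkowski's inclusion $-(A^\circ-b)\subseteq q(A^\circ-b)$ implies
$$M^\circ=\operatorname{co}(A^\circ\cup-A^\circ)\subseteq A^\circ-A^\circ\subseteq(q+1)(A^\circ-b).$$
Put $\kappa=1/(2q+2)$ and $B_x=b+\kappa M^\circ$. For $\xi\in B_x$ we have $\xi+\kappa M^\circ\subseteq A^\circ$, and hence

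$$\langle\zeta,\xi\rangle+\kappa\|\zeta\|_M\le\|\zeta\|_A\le\|\zeta\|_M\qquad\text{for all }\zeta.\tag{3}$$

By John's theorem, $|B_x|\asymp1/|M_x|$.

**Lemma 2.** *The following hold, uniformly in $x\in\mathcal D$.*

**(i):** *If $\xi\in B_x$ and $\langle\zeta,\xi\rangle\ge-2$, then $V(x+\zeta)\ge V(x)+\kappa\|\zeta\|_M-C$.*

**(ii):** *$v(x)\asymp u(x)$.*

**(iii):** *For $\lambda\ge1$, all halfspaces $H\ni x$ with $P(H)\le\lambda v(x)$ lie in one Borel set of probability at most $C\lambda^{q+2}v(x)$.*

**(iv):** *$P(v\le\lambda t)\le C\lambda^{1/(4q+2)}P(v\le t)$ for $0<\lambda\le1$ and $0<t<v(0)$.*

**(v):** *$\log n\le J_n=o(n)$, and for each fixed $u_0>0$ and all large $n$,*
$$J_n\asymp E\min\{n,1/v\}\asymp nE\log\{1+1/(nv)\}\asymp E\big[u^{-1}1\{1/n\le u\le u_0\}\big].$$

*Proof of (i).* By (3), $\|\zeta\|_A\ge\kappa\|\zeta\|_M-2$. Use the second inequality in (2) if $\kappa\|\zeta\|_M>3$, and the first otherwise.

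*Proof of (ii).* A halfspace containing the center of a symmetric body contains at least half of its volume. Applied to $x+M$, this gives $v\ge cu$. For the converse, take a non-zero $\xi\in B_x$ and integrate the density bound from (i) over $\{\langle\zeta,\xi\rangle\ge0\}$, using $\int e^{-\kappa\|\zeta\|_M}d\zeta=C|M|$.

*Proof of (iii).* Let $H$ be such a halfspace, and let $x+\zeta\in H$ with $V(x+\zeta)<\infty$. The body $x+\zeta/2+M/2$ is centered in $H$, and $V\le\{V(x+\zeta)+V(x)+1\}/2$ on it. Since $P(H)\le C\lambda u(x)$, it follows that $e^{V(x)-V(x+\zeta)}\le C\lambda^2$.

Suppose $\zeta\in A$. The bodies $x+s\zeta+M/2$, for $0\le s\le1/2$, are centered in $H$ and lie in $x+A$. At least $\|\zeta\|_M/2$ of them have disjoint interiors. Therefore $\|\zeta\|_M\le C\lambda$.

If $\zeta\notin A$, apply this bound to $\zeta/\|\zeta\|_A$. By (2), $V(x+\zeta)-V(x)\ge\|\zeta\|_M/(C\lambda)$. In all cases, then,
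$$e^{-V(x+\zeta)}\le C\lambda^2e^{-V(x)}e^{-\|\zeta\|_M/(C\lambda)}.$$
The set of points $x+\zeta$ satisfying this inequality has probability at most $C\lambda^{q+2}u(x)$.

*Proof of (iv).* Fix a ray from the origin, and let $x$ be its last point with $v(x)=t$. Then $v\ge t$ before $x$ and $v<t$ after it. Write the rest of the ray as $x+s\zeta$, $s\ge0$, with $\|\zeta\|_{A_x}=1$. In polar coordinates, and up to a factor not depending on $s$, the mass on it has density comparable to
$$f(s)=e^{V(x)-V(x+s\zeta)}\big(\|x+s\zeta\|/\|x+\zeta\|\big)^{q-1}.$$
We have $f\ge c$ on $[1/2,1]$. We also have $f\le C$ everywhere, by (2) and the bound $V(x)-V(x+s\zeta)\le V(0)-\inf V$.

For $\delta\in(0,1)$, let $s^*$ be the largest $s$ with $V(x+s\zeta)\le V(x)+1+\log(1/\delta)$. By (2), $1\le s^*\le1/\delta$, and $f(s)\le\sqrt\delta(1+s)^{q-1}e^{-s/2}$ for $s>s^*$. Thus $\{s>s^*-\delta\}$ carries at most a fraction $C\sqrt\delta$ of the mass beyond $x$.

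For $0\le s\le s^*-\delta$, put $\alpha=1-s/s^*\ge\delta^2$. On the symmetric body
$$x+s\zeta+\alpha M_x=\alpha(x+M_x)+(1-\alpha)(x+s^*\zeta)$$
we have $V\le V(x)+1+\log(1/\delta)$. Hence $v(x+s\zeta)\ge c\delta^{2q+1}t$. Integrating over rays gives $P(v<c\delta^{2q+1}t)\le C\sqrt\delta\,P(v\le t)$, as required.

*Proof of (v).* Divide the John ellipsoid of $x+M_x$ into its $2^q$ orthants. Each has probability at least $cv(x)$. If each contains an observation, then $x$ lies in the convex hull of the sample. Thus
$$\{1-v(x)\}^j\le\Pr(x\notin\operatorname{co}\{x_1,\dots,x_j\})\le2^q\{1-cv(x)\}^j.$$
Summing over $0\le j<n$ and integrating gives the first comparison. Dominated convergence then gives $J_n=o(n)$. Upper records of the first coordinate are convex hull records, so $J_n\ge\sum_{j\le n}1/j$.

By (iv), $E[\{\log(1/(nv))\}_+]=\int_0^\infty P(v<e^{-s}/n)\,ds\le CP(v\le1/n)$. This gives the second comparison.

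By (ii) and (iv), there is a constant $\Gamma$ with $P(u<1/n)\le\frac12P(u\le\Gamma/n)$ for large $n$. Hence
$$nP(u<1/n)\le\Gamma E[u^{-1}1\{1/n\le u\le\Gamma/n\}].$$
The region $\{u>u_0\}$ contributes at most $1/u_0=o(J_n)$ to $E\min\{n,1/u\}$. The last comparison follows. ∎

Equip $\Omega=\{\omega=(x,\xi):x\in\mathcal D,\ \xi\in B_x\}$ with Lebesgue measure. Put $u_\omega=u(x)$ and define the hinge functions
$$g_\omega(x')=(1+\langle x'-x,\xi\rangle)_+.$$
We have $g_\omega(x+\zeta)\le1+\|\zeta\|_M$, and $g_\omega\ge1$ on at least half of $x+M_x$. Lemma 2 (i) therefore gives

$$Pg_\omega^k\asymp u_\omega,\qquad k=1,\dots,4.\tag{4}$$

**Lemma 3.** *For $k=1,2$ and every non-negative $a\in L^2(\Omega)$,*
$$P\Big(\int_\Omega a(\omega)\,u_\omega^{-1/2}g_\omega^k\,d\omega\Big)^2\le C\int_\Omega a(\omega)^2d\omega.$$

*Proof.* By duality it suffices to show that, for non-negative $f\in L^2(P)$,

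$$\int_\Omega u_\omega^{-1}\{P(fg_\omega^k)\}^2d\omega\le CPf^2.\tag{5}$$

We begin with an estimate for Lebesgue measure. Let $L\subset\mathbb R^q$ be compact, let $f\ge0$ be square integrable and supported in $L$, and for $\alpha>0$ put
$$F(\xi)=\int f(x')\,1\{s(L,\xi)-\langle x',\xi\rangle\le\alpha\}\,dx'.$$
We claim that, with $C$ depending only on $q$,

$$\|F\|_{L^2(\mathbb R^q)}\le C\alpha^{q/2}\|f\|_{L^2(\mathbb R^q)}.\tag{6}$$

By rescaling $\xi$ we may take $\alpha=1$. Choose a smooth compactly supported $\Psi$ that is at least $1_{[0,1]}$ on $[0,\infty)$ and whose moments of orders $0,\dots,q$ vanish. To obtain one, take a non-negative bump and cancel its moments by a function supported on the negative axis. Then $\Psi(t)=\int\hat\Psi(\tau)e^{i\tau t}d\tau$ with $\int|\hat\Psi(\tau)||\tau|^{-q/2}d\tau<\infty$.

The quantity $s(L,\xi)-\langle x',\xi\rangle$ is non-negative on $L$, so the values of $\Psi$ on the negative axis are never used. With $\hat f(\xi)=\int f(x')e^{-i\langle x',\xi\rangle}dx'$, we obtain
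$$F(\xi)\le\int f(x')\Psi\big(s(L,\xi)-\langle x',\xi\rangle\big)dx'\le\int|\hat\Psi(\tau)|\,|\hat f(\tau\xi)|\,d\tau.$$
Minkowski's inequality and Plancherel's theorem give (6).

We return to (5). For integers $t$, put $L_t=\{V\le t\}$ and $f_t=f\,1\{t-1<V\le t\}$. Let $\omega=(x,\xi)$ with $t-1<V(x)\le t$. By Lemma 2 (i), $g_\omega f_{t+j}=0$ unless $j\ge-j_0$, for a constant $j_0$.

By (2) and (3), $\langle x'-x,\xi\rangle\le|j|+1$ on $L_{t+j}$. So at points of $L_{t+j}$ where $g_\omega>0$, both $g_\omega(x')$ and $s(L_{t+j},\xi)-\langle x',\xi\rangle$ are at most $\alpha_j=|j|+2$. Let $F_{t,j}$ be the function in (6) built from $(L_{t+j},f_{t+j},\alpha_j)$, taken to be zero if $L_{t+j}$ is empty. Then
$$P(fg_\omega^k)\le Ce^{-t}F_t(\xi),\qquad F_t=\sum_{j\ge-j_0}e^{-j}\alpha_j^2F_{t,j}.$$

Next let $S_{t,\xi}=\{x\in\mathcal D:t-1<V(x)\le t,\ \xi\in B_x\}$. If $x,x'\in S_{t,\xi}$, then $x-x'\in A_{x'}$ and $x'-x\in A_x$. Applying (3) at $x'$ gives $\langle x'-x,\xi\rangle\ge-1$. Applying it at $x$ then gives $\|x'-x\|_{M_x}\le2/\kappa$. Hence $|S_{t,\xi}|\le C|M_x|$ for every $x\in S_{t,\xi}$, so that $\int_{S_{t,\xi}}|M_x|^{-1}dx\le C$.

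The left side of (5) is therefore at most $C\sum_te^{-t}\|F_t\|_2^2$. By Minkowski's inequality and (6),
$$\Big(\sum_te^{-t}\|F_t\|_2^2\Big)^{1/2}\le C\sum_{j\ge-j_0}e^{-j/2}\alpha_j^{2+q/2}\Big(\sum_te^{-t}\|f_t\|_2^2\Big)^{1/2}\le C(Pf^2)^{1/2}.\qquad∎$$

### A.4. Proof of Theorem 2

*Proof of (i).* Let $\ell$ be the first coordinate minus its sample maximum. Almost surely $P\ell_+>0$, whereas $P_w\ell_+=0$ for all $w$. Apply Lemma 1.

*Proof of (ii), lower bound.* We add up the hinge functions on which the sample has too much mass. Let
$$\Omega_n=\{\omega\in\Omega:1/n\le u_\omega\le u_0\},\qquad N=|\Omega_n|,$$
where $u_0$ is a small constant. Since $|B_x|\asymp\rho(x)/u(x)$, Lemma 2 (v) gives $N\asymp J_n$. In this part all integrals are over $\Omega_n$. Put
$$\phi_\omega=u_\omega^{-1/2}g_\omega,\qquad G_\omega=\sqrt n(P_n-P)\phi_\omega,$$
$$S=\int(G_\omega)_+^2\,d\omega,\qquad h=n^{-1/2}\int(G_\omega)_+\phi_\omega\,d\omega,\qquad D=\int\phi_\omega^2\,d\omega.$$
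Then $h\ge0$ and $n(P_n-P)h=S$. Lemma 3, with $k=1$ and $k=2$ respectively, gives

$$nPh^2\le CS,\qquad PD^2\le C\int u_\omega^{-1}d\omega\le CnN.\tag{7}$$

By (4), for small $u_0$ we have $E[G_\omega^2]\asymp1$ and $E[G_\omega^4]\le C\{1+1/(nu_\omega)\}\le C$. Hölder's inequality gives $E|G_\omega|\ge c$. Since $G_\omega$ is centered, it follows that $E[S]\asymp N$.

Write $G_\omega=G'_\omega+\Delta_\omega$, where $\Delta_\omega=n^{-1/2}\{\phi_\omega(x_1)-P\phi_\omega\}$. Define $S'$ and $h'$ from $G'$, which is independent of $x_1$. By Lemma 3, $E[h'(x_1)^2]\le CN/n$. Since $h(x_1)\le h'(x_1)+D(x_1)/n$, (7) yields
$$E[nP_nh^2]=nE[h(x_1)^2]\le CN.$$
A second order expansion of $t\mapsto t_+^2$ gives
$$|S-S'|\le2|h'(x_1)-Ph'|+\int\Delta_\omega^2\,d\omega\le2|h'(x_1)-Ph'|+\frac{D(x_1)+PD}{n}.$$
The right side has second moment at most $CN/n$. The Efron–Stein inequality therefore gives $\operatorname{Var}(S)\le CN$.

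Consequently, for each $\epsilon>0$ there is $\Gamma\ge1$ such that, for large $n$, with probability at least $1-\epsilon$,

$$cN\le S\le CN,\qquad nP_nh^2+nPh^2\le\Gamma N.\tag{8}$$

On this event put $\bar h=Ph+S/(2n)$. Then $n\bar h^2\le C\Gamma N$, and $\bar h\le1/2$ for large $n$ because $N=o(n)$. Let $w$ be any positive weights with

$$n(P_w-P)h\le S/2,\tag{9}$$

that is, with $P_wh\le\bar h$. For $0<t\le1$, the positive numbers $nw_i\{1+t(h(x_i)-\bar h)\}$ have average at most one. Their product is thus at most one. Using $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, we obtain
$$-\sum_i\log(nw_i)\ge\sum_i\log\{1+t(h(x_i)-\bar h)\}\ge tS/2-Ct^2\Gamma N.$$
Taking $t$ to be a small multiple of $1/\Gamma$ gives the lower bound $cN/\Gamma$. By Lemma 1, every feasible $w$ satisfies $P_wh\le Ph$, and hence (9).

*Proof of (ii), upper bound.* We first reduce the weights until no halfspace has too much mass. We then restore the moments using observations near the origin.

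*Step 1.* Define
$$R_i=\sup_{H\ni x_i}\frac{P_n(H)}{P(H)}\ge1,\qquad a_i=1/R_i,$$
and let $Q$ put mass $a_i/n$ on observation $i$. Then $Q(H)\le P(H)$ for every halfspace. Integrating over level sets gives $Q\ell_+\le P\ell_+$ for every affine $\ell$. With $\Phi(a)=a-1-\log a$, we claim that

$$E\sum_{i=1}^n\Phi(a_i)\le CJ_n.\tag{10}$$

We use the following maximal inequality. Suppose the halfspaces in a class $\mathcal H$ have probability at most $\tau$ and all lie in one set of probability at most $\tau e^{k}$, where $k\ge1$. Then

$$E\sup_{H\in\mathcal H}|P_n(H)-P(H)|^2\le C(k\tau/n+k^2/n^2).\tag{11}$$

Indeed, halfspaces form a VC class, so Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1) bound the mean of the supremum by $C(\sqrt{k\tau/n}+k/n)$. Its variance is at most $(\tau+2E\sup)/n$ (Boucheron, Lugosi and Massart, 2013, Theorem 11.10).

Condition on $x_1$ and write $v=v(x_1)$. This observation contributes at most $1/(nv)$ to $R_1$. Divide the halfspaces containing $x_1$ into the classes $2^{j-1}v\le P(H)\le2^jv$, $j\ge1$. By Lemma 2 (iii), we may apply (11) to the other $n-1$ observations with $\tau=2^jv$ and $k=Cj$. This gives
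$$E[(R_1-1)^2\mid x_1]\le\frac{C}{(nv)^2}+C\sum_{j\ge1}\Big\{\frac{j2^{-j}}{nv}+\frac{j^24^{-j}}{(nv)^2}\Big\}\le\frac C{nv}+\frac C{(nv)^2}.$$
Comparing derivatives shows that $\Phi(1/R)\le\log\{1+(R-1)^2\}$ for $R\ge1$. By Jensen's inequality, $E[\Phi(a_1)\mid x_1]\le C\log\{1+1/(nv)\}$. Lemma 2 (v) now proves (10).

*Step 2.* We describe the correction in a form that also serves for Theorem 3. Let $\mathcal B\subset\mathcal D$ be the closed ball of small radius $\varepsilon$ about $0$, and let $U$ be the uniform law on it. Let $\pi(x)$ be the vector of monomials of degree at most one, or at most two, and put $m=(\pi,yz)$. Fix a number $\beta$ and a vector $\dot m$ whose $\pi$-block is $\beta(P-U)\pi$.

The variable $\chi=1\{y>E[y|x]\}-\Pr(y>E[y|x]\mid x)$ satisfies $E[\chi|x]=0$ and $E[\chi y|x]>0$. Define the bounded vector
$$\psi=1_{\mathcal B}(x)\rho(x)^{-1}(\pi,\chi z).$$
The matrix $E[m\psi^\top]$ is block triangular with positive definite diagonal blocks, so it is invertible. Let $\theta_0$ solve $E[m\psi^\top]\theta_0=\dot m-\beta E[m]$. The first block of this system shows that the polynomial part of $\langle\theta_0,\rho\psi\rangle$ equals $-\beta/|\mathcal B|$ on $\mathcal B$. Hence $E[\langle\theta_0,\psi\rangle f(x)]=-\beta Uf$ for every continuous $f$.

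For a large constant $\Gamma$, put $\eta=\Gamma(\|E[m]-Qm\|+n^{-1/2})$. Since $(1-a)^2\le2\Phi(a)$ on $(0,1]$, the Cauchy–Schwarz inequality gives
$$n\|P_nm-Qm\|^2\le2P_n\|m\|^2\sum_i\Phi(a_i).$$
By (10), $n\eta^2=O_p(J_n)$, and so $\eta=o_p(1)$. Define
$$nw_i=(1+\beta\eta)a_i+\eta\langle\theta,\psi_i\rangle,\qquad\text{where}\quad P_n[m\psi^\top]\theta=\dot m-\beta Qm+\eta^{-1}(E[m]-Qm).$$
Then, w.p.a.1,

$$P_wm=E[m]+\eta\dot m,\qquad\|\theta-\theta_0\|\le C_\varepsilon/\Gamma+o_p(1).\tag{12}$$

In particular $\sum w_i=1$.

The depth is bounded below on $\mathcal B$. By the Glivenko–Cantelli theorem for halfspaces, $a_i\ge1/2$ for all $x_i\in\mathcal B$ w.p.a.1. Thus $nw_i=a_i(1+\epsilon_i)$ with $\max_i|\epsilon_i|=O_p(\eta)$, and the weights are positive w.p.a.1. The identity $\Phi(a(1+\epsilon))=\Phi(a)+(a-1)\epsilon+\Phi(1+\epsilon)$ yields

$$-\sum_i\log(nw_i)=\sum_i\Phi(nw_i)\le2\sum_i\Phi(a_i)+O_p(n\eta^2)=O_p(J_n).\tag{13}$$

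Consider the affine functions $\ell(x)=\langle\vartheta,x\rangle-t$ with $\|\vartheta\|=1$ and $t\ge0$. For $t\ge\varepsilon$, the hinge $\ell_+$ vanishes on $\mathcal B$. For $t<\varepsilon$, a uniform law of large numbers applies to $\psi\ell_+$. Therefore, uniformly in these $\ell$,

$$P_w\ell_+\le P\ell_++\eta\big[\beta(P-U)\ell_++1\{t<\varepsilon\}\{C_\varepsilon/\Gamma+o_p(1)\}\big].\tag{14}$$

Once first moments agree, it suffices to check the inequalities of Lemma 1 for these $\ell$. The others follow by scaling and from $\ell_+=\ell+(-\ell)_+$.

*Step 3.* Take $\pi=z$, $\beta=-1$ and $\dot m=0$, which is allowed because $Pz=Uz$. The moment equations of Lemma 1 hold by (12). For $t\ge\varepsilon$, (14) gives $P_w\ell_+\le P\ell_+$. For $t<\varepsilon$ and $\varepsilon$ small,
$$(P-U)\ell_+\ge\inf_\vartheta E\langle\vartheta,x\rangle_+-2\varepsilon\ge c.$$
So the same inequality holds w.p.a.1 when $\Gamma$ is large. Thus $w$ is feasible w.p.a.1, and (13) completes the proof. ∎

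### A.5. Proof of Theorem 3

Since $\Sigma=I$, the constraint reads $\bar W_w\subseteq\Sigma_w\mathbb E[W]$.

*Proof of (i).* In Step 2 above, let $\pi$ contain the monomials of degree at most two. Put $\beta=\{1-\varepsilon^2/(q+2)\}^{-1}$, so that $\beta(P-U)(xx^\top)=I$. Take $(0,E[yx])$ as the second block of $\dot m$. By (12),
$$\Sigma_w=\operatorname{diag}(1,(1+\eta)I),\qquad P_w(yz)=\Sigma_wE[yz].$$
The set $\Sigma_w\mathbb E[W]$ is the Aumann expectation for the data $(y,(1+\eta)x)$. By Lemma 1 for that law, it remains to show that $P_w\ell_+\le\int\ell((1+\eta)x)_+dP(x)$ for the $\ell$ in (14).

Restricting the integral to $\{\ell>0\}$ bounds it below by $P\ell_++\eta\{P\ell_++tP(\ell>0)\}$. Apart from the error term in (14), the margin is therefore at least $\eta$ times
$$tP(\ell>0)+\beta U\ell_+-(\beta-1)P\ell_+.$$

A log-concave law on the line has non-increasing mean residual life. Applying this to the marginals of $e^{-V}$ gives $P\ell_+\le CP(\ell>0)$, uniformly in $\vartheta$ and $t\ge0$. Also $\beta-1\le C\varepsilon^2$, and $U\ell_+\ge c\varepsilon$ when $t\le\varepsilon/2$. For small $\varepsilon$, the margin is thus at least

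$$c\,\varepsilon\,\eta\,P(\ell>0)\qquad\text{for all }t\ge0.\tag{15}$$

For $t<\varepsilon$ we have $P(\ell>0)\ge c$, so (15) absorbs the error term when $\Gamma$ is large. Hence $w$ is feasible w.p.a.1, and (13) applies.

*Proof of (ii).* Let $\mathcal L$ denote a constant times a fixed power of $\log n$, which may change from line to line. Suppose $u(x)\ge1/n$. Since $v(x)\le Ce^{-c\|x\|}$, we have $\|x\|\le C\log n$. By convexity and the growth condition, $V$ is $\mathcal L$-Lipschitz within distance one of $x$. So $M_x$ contains a ball of radius $1/\mathcal L$, and $\|\xi\|\le\mathcal L$ for $\xi\in B_x\subseteq M_x^\circ$. In particular $J_n\asymp|\Omega_n|\le\mathcal L$.

Now replace $u_0$ in the definition of $\Omega_n$ by $u_n=(\log n)^{-\nu}$, where $\nu$ is a constant to be chosen. By Lemma 2 (v), the part removed has measure at most $CJ_{\lceil1/u_n\rceil}$. This is bounded by a power of $\log\log n$, and so is $o(J_n)$. Hence $N\asymp J_n$ still holds, and the lower bound argument in A.4 applies unchanged. It suffices to verify (9), on the event (8), for all feasible $w$ with $-2\sum\log(nw_i)\le J_n$.

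For such $w$, Pinsker's inequality gives $\sum|w_i-1/n|\le\sqrt{J_n/n}$. Since $\max_i\|z_i\|\le\mathcal L$ w.p.a.1, we have $\|\Sigma_w-I\|\le\mathcal L/\sqrt n$ w.p.a.1, uniformly in these $w$.

Adding the support function inequalities at $\pm p$ gives $P_w|\langle z,p\rangle|\le P|\langle z,\Sigma_wp\rangle|$. Moreover $P_w\langle z,p\rangle=\langle p_0,\Sigma_wp\rangle=P\langle z,\Sigma_wp\rangle$. Therefore
$$P_w\langle z,p\rangle_+\le P\langle z,\Sigma_wp\rangle_+.$$

For $\omega\in\Omega_n$, write $g_\omega=\langle z,p\rangle_+$, where $\|p\|\le\mathcal L$. The two hinges in the last display differ by at most $\mathcal L\|z\|/\sqrt n$. Choose $C_1$ so that $E[\|z\|1\{\|z\|>C_1\log n\}]\le1/n\le u_\omega$. On $\{\|z\|\le C_1\log n\}$ and for large $n$, both hinges vanish unless $\langle z,p\rangle\ge-1$. By Lemma 2 (i), that event has probability at most $Cu_\omega$. Thus $(P_w-P)g_\omega\le\mathcal Lu_\omega/\sqrt n$, and
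$$n(P_w-P)h\le\mathcal L\int_{\Omega_n}(G_\omega)_+\sqrt{u_\omega}\,d\omega\le\mathcal L\sqrt{u_nNS}.$$
The power in $\mathcal L$ does not depend on $\nu$. For large $\nu$, the right side is eventually at most $S/2$ by (8). This proves (9), and together with (i) gives the claim.

*Proof of (iii).* Let $d_n=\sup_H|P_n(H)-P(H)|=O_p(n^{-1/2})$. The part of the support on which $\ell>0$ has length at most $CP(\ell>0)$. Integrating over level sets gives $(P_n-P)\ell_+\le Cd_nP(\ell>0)$.

Repeat the construction in (i) with all $a_i=1$ and with $\Gamma d_n$ added to $\eta$. The right side of (14) acquires an extra term of at most $C\eta P(\ell>0)/\Gamma$, which (15) absorbs for large $\Gamma$. The weights are therefore feasible w.p.a.1. Now $\Phi(a_i)=0$ and $\eta=O_p(n^{-1/2})$, so (13) gives $\tilde\Lambda_n=O_p(1)$. ∎

## References

[1] Adusumilli, K. and T. Otsu (2017) Empirical likelihood for random sets, *Journal of the American Statistical Association*, 112, 1064-1075.

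[2] Bárány, I. and D. G. Larman (1988) Convex bodies, economic cap coverings, random polytopes, *Mathematika*, 35, 274-291.

[3] Bellec, P. C. (2018) Sharp oracle inequalities for least squares estimators in shape restricted regression, *Annals of Statistics*, 46, 745-780.

[4] Beresteanu, A. and F. Molinari (2008) Asymptotic properties for a class of partially identified models, *Econometrica*, 76, 763-814.

[5] Boucheron, S., Lugosi, G. and P. Massart (2013) *Concentration Inequalities*, Oxford University Press.

[6] Canay, I. A. (2010) EL inference for partially identified models: large deviations optimality and bootstrap validity, *Journal of Econometrics*, 156, 408-425.

[7] Candès, E. J. (1999) Harmonic analysis of neural networks, *Applied and Computational Harmonic Analysis*, 6, 197-218.

[8] Chernozhukov, V., Chetverikov, D. and K. Kato (2014) Gaussian approximation of suprema of empirical processes, *Annals of Statistics*, 42, 1564-1597.

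[9] El Barmi, H. (1996) Empirical likelihood ratio test for or against a set of inequality constraints, *Journal of Statistical Planning and Inference*, 55, 191-204.

[10] Giné, E. and J. Zinn (1990) Bootstrapping general empirical measures, *Annals of Probability*, 18, 851-869.

[11] Groeneboom, P. and R. Pyke (1983) Asymptotic normality of statistics based on the convex minorants of empirical distribution functions, *Annals of Probability*, 11, 328-345.

[12] Hayakawa, S., Lyons, T. and H. Oberhauser (2023) Estimating the probability that a given vector is in the convex hull of a random sample, *Probability Theory and Related Fields*, 185, 705-746.

[13] Koshevoy, G. and K. Mosler (1998) Lift zonoids, random convex hulls and the variability of random vectors, *Bernoulli*, 4, 377-399.

[14] Namkoong, H. (2026) Empirical likelihood for directionally differentiable functionals, arXiv:2603.27743.

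[15] Owen, A. B. (1988) Empirical likelihood ratio confidence intervals for a single functional, *Biometrika*, 75, 237-249.

[16] Pafis, M. (2026a) Economic cap coverings for log-concave measures, arXiv:2611.29013.

[17] Pafis, M. (2026b) Random polytopes under wet-part doubling, arXiv:2612.01179.

[18] Raynaud, H. (1970) Sur l'enveloppe convexe des nuages de points aléatoires dans $\mathbb R^n$. I, *Journal of Applied Probability*, 7, 35-48.

[19] Yang, J.-Q. and L. Shi (2026) Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints, arXiv:2610.36854.
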